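\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Propo}{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\def\esp{{\mathbb{E}}}
\def\pb{{\mathbb{P}}}
\def\rl{{\mathbb{R}}}
\def\CC{{\mathbb{C}}}
\def\U{{\bf U}}
\def\X{{\bf X}}
\def\lbd{\lambda}
\def\eps{\varepsilon}
\def\dd{{\rm d}}
\def\ii{{\rm i}}
\DeclareMathOperator{\Arg}{Arg}

\begin{document}

\title{On the critical dimension of the $s$-Logistic distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Bernstein function; Cumulative Tsallis entropy; Kendall's identity; Spherical distribution; Tukey lambda distribution}

\subjclass[2020]{60E05; 60E15; 60G51; 62H05}

\begin{abstract}
Dulac and Simon found the largest cumulative Tsallis entropy of index $s>-1/2$ among symmetric laws with unit variance, and named the maximizer $s$-Logistic. We determine exactly when their bound can be improved by choosing the best linear combination of $d$ uncorrelated variables. No improvement is possible if and only if some random vector in $\rl^d$ has the $s$-Logistic law in every direction. We show that such a vector always exists for $d\le 2$, that it exists for $d=3$ if and only if $s\notin(1,2)$, and that it exists for $d\ge4$ if and only if $s\le s_d$, where $s_d$ is the unique zero of an explicit integral in $(2/d,2/(d-1))$. One has $s_5=(23-\sqrt{241})/18$, and $s_d-2/d\sim\sqrt{d/(2\pi^3)}\,(\pi/d)^d$ as $d\to\infty$. The construction uses first passage times of L\'evy processes. For $1\le s\le 2$ and $d\ge3$ we also compute the optimal bound.
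\end{abstract}

\maketitle

\section{Introduction and notations}

Let $Y$ be a square integrable random variable with distribution function $F_Y$ and quantile function $F_Y^{-1}$. For $s>-1/2$, its cumulative Tsallis entropy is
\begin{equation}\label{Def}
\Delta_s(Y)\;=\;\frac1s\int_\rl F_Y(x)(1-F_Y(x)^s)\,\dd x\;=\;\int_0^1F_Y^{-1}(u)\,\frac{(s+1)u^s-1}{s}\,\dd u .
\end{equation}
All formulas are extended to $s=0$ by continuity. With $\U$ uniform on $(0,1)$, we put
$$q_s(u)=\frac{u^s-(1-u)^s}{s}\qquad\mbox{and}\qquad X_s=q_s(\U).$$
Theorem 4 in \cite{DS} states that the maximum of $\Delta_s$ over symmetric laws with unit variance is
$$c_s\;=\;\frac{s+1}{2}\,\|q_s\|_{2}\;=\;\frac{s+1}{\sqrt{2s^2(2s+1)}}\,\sqrt{1-\frac{\Gamma^2(s+1)}{\Gamma(2s+1)}},$$
and it is reached by a multiple of $X_s$. The law of $X_s$ is Tukey's lambda distribution. It is called $s$-Logistic in \cite{DS}, where it is presented as the cumulative counterpart of the $q$-Gaussian. For positive integers $s$, the bound amounts to Plackett's inequality \cite{P} for the mean range of $s+1$ observations. The question in \cite{DS} on the complete monotonicity of $s\mapsto c_s^2$ was answered negatively by Salazar - see Counterexample 4.7 in \cite{Sa}.

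It is also shown in \cite{DS} that $\esp[Y]+\Delta_s(-Y)$ is a coherent risk measure. This suggests asking whether the constant $c_s$ can be lowered when several risks are available and may be combined. We thus consider
$$C_{s,d}\;=\;\sup_{\X}\,\min_{|\theta|=1}\,\Delta_s(\langle\theta,\X\rangle),$$
where $\X$ runs over the centered random vectors in $\rl^d$ with identity covariance. This is the least constant $C$ such that any $d$ variables with invertible covariance matrix have a non-trivial linear combination $Y$ with $\Delta_s(Y)\le C\sqrt{{\rm Var}\,Y}$. One has $C_{s,d}\le C_{s,1}=c_s$.

We say that a real law \emph{lifts to} $\rl^d$ if it is the law of the first coordinate of an orthogonally invariant random vector in $\rl^d$. It then lifts to every lower dimension. We will see that $C_{s,d}=c_s$ if and only if $X_s$ lifts to $\rl^d$. The general theory of lifts goes back to Schoenberg \cite{Sch} and Eaton \cite{E}. It reduces the question to the sign of a fractional derivative of order
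$$\nu=\frac{d-1}{2}$$
of the density, a notation which we keep throughout. The answer is classical for three indices. The variables $X_1$ and $X_2$ are uniform, and lift only for $d\le3$ - see \cite{Sz,PW}. The Logistic variable $X_0$ is a Gaussian scale mixture, and lifts to every dimension - see \cite{AM}. For general $s$ the density has no closed form, and we know of no earlier determination of the admissible dimensions.

In this paper we solve the problem for all $s>-1/2$ and $d\ge1$. Our main result is
\begin{equation}\label{Main}
C_{s,d}=c_s\quad\Longleftrightarrow\quad
\begin{cases}
d\le 2,&\mbox{or}\\
d=3\ \mbox{ and }\ s\notin(1,2),&\mbox{or}\\
d\ge4\ \mbox{ and }\ s\le s_d.
\end{cases}
\end{equation}
Here $s_d$ is the unique zero in $(2/d,2/(d-1))$ of the real function
\begin{equation}\label{Md}
M_d(s)\;=\;\ii^d\int_0^1\frac{\dd u}{(u^s-(1-u)^s)^d},\qquad s>0,
\end{equation}
where the path avoids the pole $u=1/2$ by a small half-circle in the upper half-plane. Section 2 contains necessary conditions for lifting, and a sufficient one based on Kendall's identity. In Section 3 we relate $X_s$ to a family of Bernstein functions and construct the lifts when $sd\le2$. Section 4 deals with the critical index $s_d$, which turns out to be superexponentially close to $2/d$ - see Theorem \ref{Asym}. Dimension four needs an extra argument, given in Section 5. In Section 6 we prove \eqref{Main} - see Theorem \ref{Class} - and compute $C_{s,d}$ for $1\le s\le2$ and $d\ge3$.

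\section{Spherical lifts}

We begin with the link between the two problems.

\begin{Propo}\label{Red}
For $s>-1/2$ and $d\ge1$ one has $C_{s,d}\le c_s$, with equality if and only if $X_s$ lifts to $\rl^d$.
\end{Propo}

\begin{proof}
Put $\hat q_s=q_s/\|q_s\|_2$. If $Y$ is centered with unit variance, then \eqref{Def} gives
\begin{equation}\label{Sym}
\frac{\Delta_s(Y)+\Delta_s(-Y)}{2}\;=\;\frac{s+1}{2}\int_0^1F_Y^{-1}q_s\;=\;c_s\Big(1-\frac12\|F_Y^{-1}-\hat q_s\|_2^2\Big).
\end{equation}
Hence $C_{s,d}\le c_s$, and a lift of $\hat q_s(\U)$ gives equality. Conversely, suppose that $C_{s,d}=c_s$ and take a maximizing sequence $\X_n$. By \eqref{Sym}, $\langle\theta,\X_n\rangle$ converges in law to $\hat q_s(\U)$ for every unit vector $\theta$. The sequence is tight, and any limit point has a radial characteristic function. This limit is a lift of $\hat q_s(\U)$.
\end{proof}

For $d\ge2$, let $\Theta_d$ be the first coordinate of a uniform point on the unit sphere of $\rl^d$. Its density is proportional to $(1-x^2)^{\nu-1}$ on $(-1,1)$, and the laws which lift to $\rl^d$ are its scale mixtures. Therefore, an even probability density $f$ lifts to $\rl^d$ if and only if
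\begin{equation}\label{Mix}
f(\sqrt y)\;=\;\int_{(y,\infty)}(v-y)^{\nu-1}\,m(\dd v)\qquad\mbox{for a.e. }y>0,
\end{equation}
for some non-negative measure $m$ which is finite on compact subsets of $(0,\infty)$. For $s\neq0$ we write $f_s$ for the density of $|s|X_s$. When $s>0$ it is carried by $(-1,1)$, with
\begin{equation}\label{fs}
f_s(x)=\frac{1}{s\,(u^{s-1}+(1-u)^{s-1})}\qquad\mbox{at}\quad x=u^s-(1-u)^s.
\end{equation}

\begin{Propo}\label{Nec}
{\rm (a)} For $s>-1/2$, the variable $X_s$ lifts to $\rl^3$ if and only if $s\notin(1,2)$.

{\rm (b)} If $s>0$, $d\ge4$ and $X_s$ lifts to $\rl^d$, then $s\le2/(d-1)$ and $M_d(s)\ge0$.
\end{Propo}

\begin{proof}
For $d=3$, formula \eqref{Mix} says that the density is non-increasing on $(0,\infty)$. This means that $q_s''(u)=(s-1)(u^{s-2}-(1-u)^{s-2})$ is non-negative on $(1/2,1)$, whence (a).

In case (b) the measure $m$ is carried by $(0,1]$, so that $f_s(x)=O((1-x)^{\nu-1})$ as $x\to1$. By \eqref{fs}, one has $f_s(1-)>0$ if $s\ge1$, and $f_s(x)\sim s^{-1}(1-x)^{1/s-1}$ if $s<1$. Thus $1/s\ge\nu$. Next, if $\hat f_s$ is the characteristic function of $f_s$ and $\eps>0$, then
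$$\int_{-1}^1\frac{f_s(x)\,\dd x}{(\eps-\ii x)^d}\;=\;\frac1{\Gamma(d)}\int_0^\infty e^{-\eps r}\hat f_s(r)\,r^{d-1}\,\dd r .$$
The right-hand side is a positive multiple of $\int_{\rl^d}e^{-\eps|\xi|}\hat f_s(|\xi|)\,\dd\xi$. This is non-negative, because $\hat f_s(|\xi|)$ is the characteristic function of the lift and $e^{-\eps|\xi|}$ has a positive Fourier transform. On the left-hand side, $f_s$ is analytic at $0$, so that we may indent the path above the origin and let $\eps\to0$. The limit is $M_d(s)$.
\end{proof}

Recall that a Bernstein function has the form $a+b\lbd+\int_0^\infty(1-e^{-\lbd z})\,\Pi(\dd z)$ with $a,b\ge0$ and $\Pi$ a non-negative measure. The number $b$ is its drift and $\Pi$ its L\'evy measure. A completely monotone function of a Bernstein function is completely monotone - see Chapter 3 in \cite{SSV}.

We shall use two facts on a L\'evy process $\xi$ which has no positive jumps and is not the negative of a subordinator. They are Theorem VII.1 and Corollary VII.3 in \cite{B}, and are immediate for a pure positive drift. Let $\Phi$ be the right inverse of $\lbd\mapsto\log\esp[e^{\lbd\xi_1}]$, and $T_z$ the first passage time above $z>0$. First, $z\mapsto T_z$ is a possibly killed subordinator with $\esp[e^{-qT_z}]=e^{-z\Phi(q)}$ for $q>0$. In particular $\Phi$ is a Bernstein function. Second, one has Kendall's identity
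$$t\,\pb[T_z\in\dd t]\,\dd z\;=\;z\,\pb[\xi_t\in\dd z]\,\dd t,\qquad t,z>0.$$

A function $H$ on $(0,\infty)$ will be called \emph{descending} if, for some $z_0\in(0,\infty]$, one has $H\ge0$ on $(0,z_0)$ and $H\le0$ on $(z_0,\infty)$. The next criterion is our main tool.

\begin{Propo}\label{Crit}
Let $d\ge2$ and let $\psi$ be a Bernstein function with drift $1$ and $\psi(0)>0$. Let $f$ be an even probability density on $(-1,1)$, and define $h$ by
\begin{equation}\label{Pair}
f(\sqrt y)\,\frac{\dd y}{\dd\lbd}\;=\;\frac{h(\lbd)}{\psi(\lbd)^{\nu+1}},\qquad y=\frac{\lbd}{\psi(\lbd)},\quad\lbd>0.
\end{equation}
Assume that $h(\lbd)=\int_0^\infty e^{-\lbd z}H(z)\,\dd z$ with $H$ integrable. Then $f$ lifts to $\rl^d$ in each of the following cases:

{\rm (a)} $H\ge0$;

{\rm (b)} $H$ is descending, $z^\nu H(z)$ is integrable and $\int_0^\infty z^\nu H(z)\,\dd z\ge0$.
\end{Propo}

\begin{proof}
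Put $a=\psi(0)$. By concavity $\psi-\lbd\psi'\ge a$, so that $\lbd\mapsto y$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$, with $\dd y/\dd\lbd=(1-y\psi'(\lbd))/\psi(\lbd)$. Denote its inverse by $y\mapsto\lbd_y$. Let $\sigma$ be a subordinator with Laplace exponent $\psi-a$. For $v>0$ and $p\ge0$, we introduce
$$\xi^v_t=t-\sigma_{vt}\qquad\mbox{and}\qquad K^p_v(\dd z)=\int_0^\infty t^pe^{-avt}\,\pb[\xi^v_t\in\dd z]\,\dd t,\quad z>0.$$
This measure vanishes for $v\ge1$, since $\sigma$ has drift $1$. For $v<1$, Kendall's identity shows that it has the density
\begin{equation}\label{Ken}
K^p_v(z)\;=\;z^{-1}\,\esp\big[T_z^{p+1}e^{-avT_z};\,T_z<\infty\big],
\end{equation}
where $T_z$ refers to $\xi^v$. The exponent of $\xi^v$ is $\lbd-v\psi(\lbd)+av$, whence $\Phi(av)=\lbd_v$ and
$$K^0_v(z)\;=\;\Phi'(av)\,e^{-z\Phi(av)}\;=\;\frac{e^{-z\lbd_v}}{1-v\psi'(\lbd_v)}\cdot$$

Fix $y\in(0,1)$. For $v>y$ and $w=(v-y)t$, the variable $\xi^v_t$ is distributed as $\xi^y_t-\tilde\sigma_w$, where $\tilde\sigma$ is an independent copy of $\sigma$. Changing the variable $v$ into $w$, we get for a.e. $z>0$
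\begin{align*}
\int_y^1(v-y)^{\nu-1}K^\nu_v(z)\,\dd v&=\int_0^\infty w^{\nu-1}e^{-aw}\,\esp[K^0_y(z+\tilde\sigma_w)]\,\dd w\\
&=\frac{\Gamma(\nu)\,e^{-z\lbd_y}}{\psi(\lbd_y)^\nu\,(1-y\psi'(\lbd_y))}\cdot
\end{align*}
We integrate this against $H$. By \eqref{Pair} and Fubini's theorem,
\begin{equation}\label{G}
f(\sqrt y)=\frac1{\Gamma(\nu)}\int_y^1(v-y)^{\nu-1}G(v)\,\dd v\qquad\mbox{with}\quad G(v)=\int_0^\infty H(z)K^\nu_v(z)\,\dd z,
\end{equation}
the last integral being absolutely convergent for a.e. $v$. In view of \eqref{Mix}, it remains to check that $G\ge0$. This is clear in case (a), and in case (b) if $z_0=\infty$.

Suppose that $z_0<\infty$. The laws $e^{z\lbd_v-avt}\,\pb[T_z\in\dd t]$ are the marginals of a subordinator $\tilde T$ with finite moments, and \eqref{Ken} reads
$$z^{-\nu}K^\nu_v(z)\;=\;e^{-z\lbd_v}\,\esp\big[(\tilde T_z/z)^{\nu+1}\big].$$
If $z<z'$ have a rational ratio, then $\esp[\tilde T_z/z\,|\,\tilde T_{z'}]=\tilde T_{z'}/z'$ by exchangeability of the increments. Jensen's inequality and continuity show that $z\mapsto z^{-\nu}K^\nu_v(z)$ is non-increasing. Since $H$ is descending, we conclude that
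$$G(v)\;\ge\;z_0^{-\nu}K^\nu_v(z_0)\int_0^\infty z^\nu H(z)\,\dd z\;\ge\;0.$$
\end{proof}

The sign of $H$ will be read off the boundary values of $h$, by a standard argument. We call a function $h$ \emph{regular} if the following holds.
\begin{itemize}
\item It is analytic on $\CC\setminus(-\infty,-\delta]$ for some $\delta>0$, real on $(0,\infty)$, and tends to $0$ as $|\lbd|\to\infty$.
\item It extends continuously to the cut from above, except at finitely many points $\lbd_j$ near which it is $O(|\lbd-\lbd_j|^{-1/2})$.
\item Its \emph{jump} $\rho(\zeta)=-\pi^{-1}\,{\rm Im}\,h(-\zeta+\ii0)$ has constant sign for large $\zeta$.
\end{itemize}

\begin{Lemm}\label{Stj}
If $h$ is regular, then for $\lbd\ge0$
$$h(\lbd)=\int_\delta^\infty\frac{\rho(\zeta)\,\dd\zeta}{\lbd+\zeta}=\int_0^\infty e^{-\lbd z}H(z)\,\dd z\qquad\mbox{with}\quad H(z)=\int_\delta^\infty e^{-\zeta z}\rho(\zeta)\,\dd\zeta,$$
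and $e^{\eps z}H(z)$ is integrable for $\eps<\delta$. If moreover $h(0)>0$ and $(\zeta-\zeta_0)\rho(\zeta)\ge0$ for some finite $\zeta_0$ and a.e. $\zeta$, then $H$ is descending.
\end{Lemm}

\begin{proof}
The first equality is Cauchy's formula on a keyhole contour. The integral converges absolutely since $\rho$ has eventually constant sign. Fubini's theorem gives the second equality and the integrability. Under the last assumptions, $e^{\zeta_0z}H(z)$ is non-increasing, and $H$ has a positive integral.
\end{proof}

\section{A family of Bernstein functions}

The map $\tau\mapsto\lbd=4\sinh^2(\tau/2)$ sends the half-strip $S=\{{\rm Re}\,\tau>0,\ 0<{\rm Im}\,\tau<\pi\}$ conformally onto the upper half-plane. For $k>0$ we define
$$\psi_k(\lbd)\;=\;(2\cosh(k\tau/2))^{2/k}\;=\;e^\tau(1+e^{-k\tau})^{2/k}.$$
By reflection, $\log\psi_k$ is analytic on $\CC\setminus(-\infty,-\delta]$ for some $\delta>0$. One has $\psi_k(0)=4^{1/k}$, and $\psi_k(\lbd)\sim\lbd$ at infinity. Let $\omega(\zeta)$ be the boundary value of $\arg\psi_k$ at $-\zeta+\ii0$. Taking $\tau=\ii\varphi$ with $0<\varphi<\pi$, and then $\tau=r+\ii\pi$ with $r>0$, we find
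\begin{equation}\label{Om}
\omega(\zeta)=\begin{cases}
2\pi j/k&\mbox{if }\zeta=4\sin^2(\varphi/2),\ |k\varphi-2\pi j|<\pi,\ j\in\mathbb Z,\\[1mm]
\pi+\frac2k\Arg(1+e^{-kr-\ii k\pi})&\mbox{if }\zeta=4\cosh^2(r/2).
\end{cases}
\end{equation}
Hence $\omega$ is non-decreasing on $(0,4)$, and one of the following holds:
\begin{enumerate}
\item[(I)] $\sin k\pi\ge0$, and $0\le\omega\le\pi$ everywhere;
\item[(II)] $\sin k\pi<0$, $0\le\omega<\pi+\pi/k<2\pi$ everywhere, and $\omega$ decreases to $\pi$ on $(4,\infty)$.
\end{enumerate}

\begin{Lemm}\label{Bern}
If $0<k\le1$ or $k\ge2$, then $\psi_k$ is a Bernstein function with drift $1$ and non-increasing L\'evy density.
\end{Lemm}

\begin{proof}
In case (I), the bounded harmonic function $\arg\psi_k$ takes its values in $[0,\pi]$ on the upper half-plane. A function which is positive on $(0,\infty)$, analytic off the negative axis and preserves the upper half-plane is Bernstein with completely monotone L\'evy density, by Theorem 6.2 in \cite{SSV}.

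In case (II) our assumption forces $k>3$. At infinity, the function $h=\lbd+2-\psi_k$ satisfies
$$h(\lbd)\;=\;e^{-\tau}+O(e^{(1-k)\tau})\;=\;\lbd^{-1}-2\lbd^{-2}+o(\lbd^{-2}).$$
It is regular, with jump $\rho=\pi^{-1}|\psi_k|\sin\omega=O(\zeta^{1-k})$. Thus $\zeta\rho(\zeta)$ is integrable, and its integral is $2$ by Lemma \ref{Stj} and the above expansion. By (II), there is $\zeta_0$ such that $(\zeta_0-\zeta)\rho(\zeta)\ge0$. Therefore
$$-e^{\zeta_0z}H'(z)\;=\;\int e^{(\zeta_0-\zeta)z}\zeta\rho(\zeta)\,\dd\zeta\;\ge\;\int\zeta\rho(\zeta)\,\dd\zeta\;>\;0 .$$
So $H$ decreases to $0$, and $\psi_k(\lbd)=\psi_k(0)+\lbd+\int_0^\infty(1-e^{-\lbd z})H(z)\,\dd z$.
\end{proof}

To see the connection with $X_s$, put $k=1/|s|$ and $u=1/(1+e^{-k\tau})$ with $\tau>0$. Then
\begin{equation}\label{Par}
u^{1/k}=\frac{e^{\tau/2}}{\sqrt{\psi_k}},\qquad(1-u)^{1/k}=\frac{e^{-\tau/2}}{\sqrt{\psi_k}},\qquad\dd u=\frac{k\,\dd\tau}{\psi_k^{\,k}}=\frac{k\,\dd\lbd}{\psi_k^{\,k}\sqrt{\lbd(\lbd+4)}}\cdot
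\end{equation}
Let $x=|s|q_s(u)$ and $y=x^2$, so that $f_s(\sqrt y)\,\dd y=2x\,\dd u$. If $s>0$, then $y=\lbd/\psi_k(\lbd)$, and \eqref{Pair} holds with $f=f_s$, $\psi=\psi_k$ and
\begin{equation}\label{h}
h(\lbd)\;=\;\frac{2k\,\psi_k(\lbd)^\gamma}{\sqrt{\lbd+4}},\qquad\gamma=\frac d2-k.
\end{equation}
The jump of this function is
\begin{equation}\label{rho}
\rho(\zeta)\;=\;\frac{2k\,|\psi_k|^\gamma}{\pi\sqrt{|\zeta-4|}}\times\begin{cases}-\sin\gamma\omega(\zeta)&\mbox{if }\zeta<4,\\ \phantom{-}\cos\gamma\omega(\zeta)&\mbox{if }\zeta>4.\end{cases}
\end{equation}

\begin{Propo}\label{Sub}
Let $s>-1/2$. If $sd\le2$ or $d\le2$, then $X_s$ lifts to $\rl^d$.
\end{Propo}

\begin{proof}
We may assume $d\ge2$. The case $s=0$ is in \cite{AM}.

If $s<0$, then $k>2$, and \eqref{Par} gives $y=\lbd\psi_k(\lbd)$ and
$$f_s(\sqrt y)\;=\;2k\,\psi_k(\lbd)^{1/2-k}(\lbd+4)^{-1/2}\,\frac{\dd\lbd}{\dd y}\cdot$$
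With $\ell$ the non-increasing L\'evy density of $\psi_k$, one has
$$\lbd\psi_k(\lbd)=\psi_k(0)\lbd+\lbd^2+\int_0^\infty(e^{-\lbd z}-1+\lbd z)\,(-\dd\ell(z)).$$
This is the exponent of a L\'evy process with no positive jumps, so that $y\mapsto\lbd$ is a Bernstein function. It follows that $f_s(\sqrt y)$ is completely monotone. Hence $X_s$ is a Gaussian scale mixture, and lifts to every dimension.

If $0<s\le1/2$, then $k\ge2$ and $\gamma\le0$. The function $\psi_k^\gamma$ is the Laplace transform of a finite positive measure, and $(\lbd+4)^{-1/2}$ is that of $e^{-4z}/\sqrt{\pi z}$. We conclude by \eqref{h} and Proposition \ref{Crit} (a).

If $s>1/2$, then $d\le3$, and Proposition \ref{Nec} (a) leaves only the case $d=2$, $1<s<2$. There $k<1$ and $0<\gamma<1/2$. By \eqref{Om}, one has $\omega=0$ on $(0,4)$ and $0\le\omega\le\pi$ on $(4,\infty)$. Thus $h$ is regular with $\rho\ge0$, and Proposition \ref{Crit} (a) applies again.
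\end{proof}

\begin{Rem}
The lift given by Proposition \ref{Crit} has density $\pi^{-\nu}G(|x|^2)$ on the unit ball, with $G$ as in \eqref{G}. For $s=1/2$ one has $\psi_2(\lbd)=\lbd+2$ and the passage times are deterministic. We obtain the density
$$\frac{1}{\pi^2\,(2-|x|^2)^2\sqrt{1-|x|^2}}$$
on the unit ball of $\rl^4$, whose projections are all distributed as $\sqrt\U-\sqrt{1-\U}$.
\end{Rem}

\section{The critical index}

In this section $d\ge4$ and $2/d\le s\le2/(d-1)$. In other words $0\le\gamma\le1/2$, and then $k=1/s\ge3/2$.

We first express $M_d(s)$ through any pair $(\psi,h)$ satisfying \eqref{Pair} with $f=f_s$. Here $\psi$ need not be Bernstein. We only assume that $\psi$ and $h$ are analytic at $0$, that $\psi(0)>0$, and that $\lbd\mapsto y$ is a diffeomorphism from $[0,\infty)$ onto $[0,1)$. Let $\mathcal H$ be Hankel's contour, which starts and ends at $-\infty$ and turns counterclockwise around $0$ on a small circle. We have $M_d(s)=\int f_s(x)(-\ii x)^{-d}\,\dd x$, where $x$ goes from $-1$ to $1$ and passes above $0$. Along this path $(-\ii x)^2=w/\psi(-w)$, where $w=-\lbd$ describes $\mathcal H$ backwards. Hence \eqref{Pair} yields
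\begin{equation}\label{Han}
M_d(s)\;=\;\frac1{2\ii}\int_{\mathcal H}h(-w)\,w^{-\nu-1}\,\dd w.
\end{equation}
If $h$ is regular, then Lemma \ref{Stj} and Hankel's formula $\int_{\mathcal H}e^{wz}w^{-\nu-1}\dd w=2\pi\ii\,z^\nu/\Gamma(\nu+1)$ give
\begin{equation}\label{MH}
M_d(s)\;=\;\frac{\pi}{\Gamma(\nu+1)}\int_0^\infty z^\nu H(z)\,\dd z\;=\;\pi\int_0^\infty\rho(\zeta)\,\zeta^{-\nu-1}\,\dd\zeta.
\end{equation}
Constants do not contribute to \eqref{Han}, so that the last expression remains valid if $h$ is the sum of a constant and a regular function.

\begin{Propo}\label{Zero}
Let $d\ge4$.

{\rm (a)} For $2/d\le s<2/(d-1)$, the function $h$ in \eqref{h} is regular and $H$ is descending.

{\rm (b)} There is $s_d\in(2/d,2/(d-1))$ such that $M_d>0$ on $[2/d,s_d)$, $M_d(s_d)=0$, and $M_d<0$ on $(s_d,2/(d-1)]$.
\end{Propo}

\begin{proof}
We have $0\le\gamma\omega<\pi$, so that $\rho\le0$ on $(0,4)$ by \eqref{rho}. On $(4,\infty)$, the function $\cos\gamma\omega$ is non-negative in case (I), and non-decreasing with limit $\cos\gamma\pi$ in case (II). If $\gamma<1/2$, this limit is positive and $h$ vanishes at infinity, so that Lemma \ref{Stj} gives (a).

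For $\gamma=0$ the jump is non-negative, whence $M_d(2/d)>0$. For $\gamma=1/2$ the function $h-2k$ is regular, and
$$\int_0^\infty\rho(\zeta)\,\zeta^{-1}\,\dd\zeta\;=\;h(0)-2k\;=\;2k\,(2^{1/k-1}-1)\;<\;0.$$
In case (I) one has $\rho(\zeta)\zeta^{-\nu}\le4^{-\nu}\rho(\zeta)$, and in case (II) one has $\rho\le0$ everywhere. Either way, $M_d(2/(d-1))<0$.

To finish the proof, we show that $M_d'(s)<0$ at every zero $s\in(2/d,2/(d-1))$. The logarithmic derivative in $s$ of $u^s-(1-u)^s$, at fixed $u$, is
$$\chi(\lbd)\;=\;\frac{k\tau}{e^\tau-1}-\log(1+e^{-k\tau}).$$
It is even in $\tau$, vanishes at infinity, and has only finitely many logarithmic singularities on the boundary of $S$. At $\tau=\ii\varphi$ we find $-{\rm Im}\,\chi=k\omega/2\ge0$. At $\tau=r+\ii\pi$, the bound $|\Arg(1+w)|\le\pi|w|/2$ for $|w|<1$ gives
$$-{\rm Im}\,\chi\;=\;\frac{k\pi}{e^r+1}+\Arg(1+e^{-k\tau})\;\ge\;\frac\pi2\,(ke^{-r}-e^{-kr})\;>\;0.$$
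By Lemma \ref{Stj}, $\chi$ is the Laplace transform of a positive function $L$ having an exponential moment. Differentiating \eqref{Md} amounts to replacing $h$ by $-d\chi h$ in \eqref{Han}. Therefore
$$M_d'(s)\;=\;-\frac{d\,\pi}{\Gamma(\nu+1)}\int_0^\infty L(t)\left(\int_0^\infty(z+t)^\nu H(z)\,\dd z\right)\dd t.$$
If $M_d(s)=0$, then $H$ changes sign at a finite $z_0$ by \eqref{MH}, and the inner integral equals
$$\int_0^\infty z^\nu H(z)\,\big((1+t/z)^\nu-(1+t/z_0)^\nu\big)\,\dd z\;>\;0 .$$
\end{proof}

The next result locates $s_d$ in its interval, whose length is of order $d^{-2}$.

\begin{theo}\label{Asym}
As $d\to\infty$, one has
$$s_d-\frac2d\;\sim\;\sqrt{\frac{d}{2\pi^3}}\,\Big(\frac\pi d\Big)^d.$$
\end{theo}

\begin{proof}
Take $s=s_d$ and $d\ge5$. By \eqref{rho} and \eqref{MH}, the equation $M_d(s)=0$ reads $A=B$, where
$$A=\int_0^\infty\frac{|\psi_k|^\gamma\cos\gamma\omega}{(2\cosh(r/2))^d}\,\dd r\qquad\mbox{and}\qquad B=\int_{\pi/k}^\pi\frac{|2\cos(k\varphi/2)|^{2\gamma/k}\sin\gamma\omega}{(2\sin(\varphi/2))^d}\,\dd\varphi.$$
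In the first integral $|\psi_k|\le4\cosh^2(r/2)$, whence $A=O(2^{-d})$. The second integrand is non-negative, and the interval $[4\pi/3k,2\pi/k]$, on which $\omega=2\pi/k$, contributes at least $\gamma k^{-2}(k/2\pi)^d$. It follows that $\gamma\to0$, and then $k^d\sim(d/2)^d$.

Put $r=t/\sqrt d$ in $A$. The numerator tends to $1$ for every $t>0$, and $2^d$ times the integrand is bounded in modulus by $2/(1+t^2/16)$. Thus
$$A\;\sim\;\frac{2^{-d}}{\sqrt d}\int_0^\infty e^{-t^2/8}\,\dd t\;=\;2^{-d}\sqrt{\frac{2\pi}{d}}\cdot$$
In $B$, the range $\varphi\ge2\pi/k$ contributes $O(\gamma(k/2\pi)^d)$. On the remaining range we put $\varphi=(\pi/k)(1+t/d)$ with $0<t<d$. There $\omega=2\pi/k$, the first factor of the numerator is bounded and tends to $1$, and $(2\sin(\varphi/2))^{-d}\sim\varphi^{-d}$ uniformly. Since $(1+t/d)^{-d}\le(1+t/2)^{-2}$, dominated convergence gives
$$B\;\sim\;\frac{2\pi\gamma}{k}\cdot\frac{\pi}{kd}\,\Big(\frac k\pi\Big)^d\;\sim\;\frac{8\pi^2\gamma}{d^3}\,\Big(\frac d{2\pi}\Big)^d.$$
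The result follows from $A=B$ and $s_d-2/d=2\gamma/(kd)\sim4\gamma/d^2$.
\end{proof}

\begin{Rem}
For odd $d$, symmetry reduces \eqref{Md} to a half residue. By \eqref{Par}, $M_d(s)$ is then a non-zero multiple of the coefficient of $t^{d-1}$ in
$$(\cosh kt)^{d/k-2}\,(t/\sinh t)^d .$$
This coefficient is a polynomial in $k$ with rational coefficients, so that $s_d$ is algebraic. For $d=5$ it equals $(k-1)(2k-1)(8k^2-23k+9)/24$, which gives
$$s_5\;=\;\frac{23-\sqrt{241}}{18}\;=\;0.4153\ldots$$
\end{Rem}

\section{The four-dimensional case}

For $d=4$ the critical interval corresponds to $3/2<k<2$, where Lemma \ref{Bern} is not available. We use instead the Bernstein function $1+\lbd$, at the cost of a more delicate study of the jump.

\begin{Lemm}\label{Four}
Let $1/2<s<2/3$, and let $\tilde h$ be defined by \eqref{Pair} with $d=4$, $f=f_s$ and $\psi(\lbd)=1+\lbd$. Then $\tilde h$ is regular, and it is the Laplace transform of a descending function.
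\end{Lemm}

\begin{proof}
Here $y=\lbd/(1+\lbd)$ and $\tilde h(\lbd)=f_s(\sqrt y)/\sqrt{1-y}$. We keep $k=1/s$ and the variable $\tau$, in terms of which
\begin{equation}\label{xf}
x=\frac{1-e^{-\tau}}{(1+e^{-k\tau})^{1/k}}\qquad\mbox{and}\qquad f_s(x)=\frac{k\,(1+e^{-k\tau})^{1/k-1}}{1+e^{(k-1)\tau}}\cdot
\end{equation}
Both expressions are analytic on $\{{\rm Re}\,\tau>0\}$, where $\dd x/\dd\tau$ does not vanish.

We start by finding a curve on which $x$ is real and greater than $1$. The function $P(t)=\sin(kt)/\sin^kt$ has derivative $-k\sin((k-1)t)/\sin^{k+1}t$, and decreases from $+\infty$ to $-\infty$ on $(0,\pi)$. Put $\alpha_0=(k-1)\pi/2k<\pi/4$. For $0<\alpha<\alpha_0$, define $\beta\in(0,\pi)$ by $P(\beta)=-P(\alpha)$. We have
$$-P(\pi-\alpha)\;=\;\frac{\sin((k-1)\pi-k\alpha)}{\sin^k\alpha}\;>\;P(\alpha),$$
with equality in the limit $\alpha=\alpha_0$. Hence $\beta$ decreases from $\pi$ to $\pi-\alpha_0$, and $\eta=\pi-\beta$ satisfies $\alpha<\eta<\alpha_0$. Also $(\sin\beta/\sin\alpha)^k=-\sin k\beta/\sin k\alpha\to\infty$ as $\alpha\to0$. Consequently,
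$$\tau(\alpha)\;=\;\log\frac{\sin\beta}{\sin\alpha}+\ii(\beta-\alpha)$$
describes a simple arc $\mathcal C$ in $S$ from infinity to $\ii\pi/k$, with $\tau'(\alpha)\neq0$. On this arc $e^\tau=a/b$, where $a=e^{-\ii\alpha}/\sin\alpha$ and $b=e^{-\ii\beta}/\sin\beta$. The number $D=a^k+b^k$ is real by the choice of $\beta$. It is positive, being the product of $a^k$ and $1+e^{-k\tau}$, which both have positive real part. Now \eqref{xf} becomes
\begin{equation}\label{Cut}
x=\frac{\cot\alpha-\cot\beta}{D^{1/k}}\qquad\mbox{and}\qquad\frac{k}{f_s(x)}=D^{1-1/k}\,(a^{1-k}+b^{1-k}).
\end{equation}
Thus $x$ is positive on $\mathcal C$. Its derivative does not vanish, so that it increases from $1$ to $\infty$ with $\alpha$.

Let $\Omega\subset S$ be the domain bounded by $[0,\infty)$, the segment $[0,\ii\pi/k]$ and $\mathcal C$. The function $y=x^2$ maps these three arcs monotonically onto the intervals from $0$ to $1$, from $0$ to $-\infty$ and from $1$ to $\infty$. The bounded harmonic function $\arg x$ has boundary values $0$ and $\pi/2$, whence ${\rm Im}\,y>0$ on $\Omega$. By the argument principle, $y$ maps $\Omega$ conformally onto the upper half-plane. Since $f_s$ is real on the first two arcs, $f_s(\sqrt y)$ extends analytically to $\CC\setminus[1,\infty)$. By \eqref{xf}, this extension is $O(|1-y|^{k-1})$ as $y\to1$ and $O(|y|^{(k-1)/2})$ as $y\to\infty$. Since $3/2<k<2$, the function $\tilde h$ is analytic on $\CC\setminus(-\infty,-1]$, continuous up to the cut, and tends to $0$ at $-1$ and at infinity.

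The jump of $\tilde h$ at $\zeta=y/(y-1)$ is $-\pi^{-1}\sqrt{\zeta-1}\;{\rm Re}\,f_s(x)$, and $\zeta$ decreases with $\alpha$. By \eqref{Cut}, ${\rm Re}\,f_s(x)$ has the sign of
$$W=R(\alpha)+R(\beta),\qquad\mbox{where}\quad R(t)=\sin^{k-1}t\;\cos((k-1)t).$$
We claim that $\dd W/\dd\alpha>0$ at every zero of $W$. The jump then changes sign at most once, from negative to positive. It cannot be non-positive everywhere since $\tilde h(0)>0$, and so Lemma \ref{Stj} completes the proof.

To prove the claim, use the parameter $p=-\log P(\alpha)=-\log(-P(\beta))$, which increases with $\alpha$. From $R'(t)=(k-1)\sin^{k-2}t\,\cos kt$ we get
$$-\frac{R'(t)/R(t)}{P'(t)/P(t)}=\frac{k-1}{k}\,E(t),\qquad E(t)=\frac{\sin2kt}{\sin2(k-1)t}=\cos2t+\sin2t\,\cot2(k-1)t.$$
At a zero of $W$ one has $R(\beta)=-R(\alpha)<0$, and therefore
$$\frac{\dd W}{\dd p}\;=\;\frac{k-1}{k}\,R(\alpha)\,(E(\alpha)-E(\beta)).$$
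The conditions $R(\beta)<0$ and $k<2$ give $\pi<2(k-1)\beta<2\pi-2(k-1)\eta$. Hence $\cot2(k-1)\beta>-\cot2(k-1)\eta$, that is $E(\beta)<E(\eta)$. Finally, $E$ decreases on $(0,\pi/2k)$ because $t\cot t$ decreases on $(0,\pi)$. Since $\alpha<\eta<\pi/2k$, we obtain $E(\eta)<E(\alpha)$, and the claim follows.
\end{proof}

\section{Optimal bounds}

We can now say exactly when the bound of \cite{DS} cannot be improved.

\begin{theo}\label{Class}
For $s>-1/2$ and $d\ge1$, the following are equivalent:
\begin{enumerate}
\item[(i)] $C_{s,d}=c_s$;
\item[(ii)] some centered random vector $\X$ in $\rl^d$ with identity covariance satisfies $\Delta_s(\langle\theta,\X\rangle)=c_s$ for every unit vector $\theta$;
\item[(iii)] $X_s$ lifts to $\rl^d$;
\item[(iv)] $d\le2$, or $d=3$ and $s\notin(1,2)$, or $d\ge4$ and $s\le s_d$.
\end{enumerate}
In all other cases, $C_{s,d}<c_s$.
\end{theo}

\begin{proof}
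The equivalence of (i), (ii) and (iii), and the last assertion, follow from Proposition \ref{Red} and \eqref{Sym}. For $d\le3$, the equivalence with (iv) is contained in Propositions \ref{Nec} (a) and \ref{Sub}.

Let $d\ge4$. If $s>s_d$, then there is no lift, by Propositions \ref{Nec} (b) and \ref{Zero} (b). If $s\le2/d$, then there is one by Proposition \ref{Sub}. Suppose finally that $2/d<s\le s_d$, so that $M_d(s)\ge0$. If $d\ge5$, then $k>2$, and we take $\psi=\psi_k$. This is a Bernstein function by Lemma \ref{Bern}, and $H$ is descending by Proposition \ref{Zero} (a). If $d=4$, we take $\psi(\lbd)=1+\lbd$, and $H$ is descending by Lemma \ref{Four}. In both cases $\int_0^\infty z^\nu H(z)\,\dd z\ge0$ by \eqref{MH}, and Proposition \ref{Crit} (b) provides the lift.
\end{proof}

\begin{Rem}
(a) The $q$-Gaussian density proportional to $(1-x^2)^{1/s-1}$ on $(-1,1)$, with $0<s<1$, vanishes at $\pm1$ to the same order as $f_s$. By \eqref{Mix}, it lifts to $\rl^d$ with $d\ge4$ if and only if $s\le2/(d-1)$, the only obstruction being at the edge. For the $s$-Logistic the first obstruction is at the center of the ball. By Theorem \ref{Asym}, for large $d$ it appears almost exactly one dimension earlier.

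(b) For an integer $s\ge1$, the quantity $s(\Delta_s(Y)+\Delta_s(-Y))$ is the mean range of $s+1$ independent copies of $Y$. Thus, whatever the sample size, a non-degenerate random vector can attain Plackett's bound in all directions if and only if $d\le3$.
\end{Rem}

Our last result gives the exact size of the improvement in a range of indices. For $s=1$, it also follows from the case $(\alpha,\beta)=(2,1)$ of Theorem 1 in Frank and Matzke \cite{FM} on minimizers of interaction energies.

\begin{Propo}
For $1\le s\le2$ and $d\ge3$, one has $C_{s,d}=\sqrt d\,\Delta_s(\Theta_d)$. In particular, $C_{s,3}=\sqrt3/(s+2)$.
\end{Propo}

\begin{proof}
The uniform law on the sphere of radius $\sqrt d$ gives the lower bound. Put $Z=\sqrt d\,\Theta_d$ and $V(x)=\int_0^xq_s(F_Z(t))\,\dd t$, which is an even convex function. For $Y$ square integrable, convexity gives $q_s\,(F_Y^{-1}-F_Z^{-1})\le V(F_Y^{-1})-V(F_Z^{-1})$ on $(0,1)$. By the first equality in \eqref{Sym},
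$$\frac{\Delta_s(Y)+\Delta_s(-Y)}{2}\;\le\;\Delta_s(Z)+\frac{s+1}{2}\,\big(\esp[V(Y)]-\esp[V(Z)]\big).$$
Take $Y=\langle\theta,\X\rangle$ and average over $\theta$. The term $\esp[V(Y)]$ becomes $\esp[V(|\X|\Theta_d)]$, with $\Theta_d$ independent of $\X$. Now $q_s$ is increasing and concave on $[1/2,1]$, and $F_Z$ is concave on $[0,\infty)$. So $V'$ is concave on $[0,\infty)$ with $V'(0)=0$, which implies that $y\mapsto V(\sqrt y)$ is concave. Since $\esp|\X|^2=d$, Jensen's inequality gives $\esp[V(|\X|\Theta_d)]\le\esp[V(Z)]$. Hence the average over $\theta$ of $\Delta_s(\langle\theta,\X\rangle)$ is at most $\Delta_s(Z)$, and so is the minimum. For $d=3$, the variable $Z$ is uniform on $[-\sqrt3,\sqrt3]$.
\end{proof}

\begin{Rem}
For $d\ge4$ and $s\in(s_d,1)\cup(2,\infty)$, Theorem \ref{Class} shows that $C_{s,d}<c_s$, but we have not determined its value.
\end{Rem}

\end{document}
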